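# Spherical Sliced-Wasserstein with Few Great Circles

Claude

*Autonomous unpublished manuscript*

## Abstract

The spherical Sliced-Wasserstein discrepancy (SSW) compares measures on $S^{d-1}$ through their projections on great circles. It was introduced as a pseudo-distance and is now known to be a distance. These results concern the uniform average over all great circles, whereas any computation uses finitely many. We determine which circles are needed, and how many. On $S^2$, an arbitrary slicing law gives a distance if and only if its circles cover the sphere and have no common point. In higher dimension, we describe the kernel on square integrable densities and show that covering no longer suffices. For every $d\ge3$, the best choice of $L$ circles determines a density of bounded $L^2$ norm up to a Wasserstein error of exact order $L^{-1/(d-2)}$. For the random circles used in practice, the exact order is $(\log L/L)^{1/(d-2)}$.

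## 1 Introduction

Sliced distances replace an expensive optimal transport problem by many one-dimensional ones. For spherical data, Bonet et al. (2023) proposed to slice along great circles. They proved that the resulting discrepancy, SSW, is a pseudo-distance on absolutely continuous measures, related its kernel to even measures, and asked whether it separates measures.

This question has since been answered. Quellmalz et al. (2023) proved that SSW is a distance on $S^2$. Liu et al. (2025) treated continuous densities in every dimension. The strongest result is due to Kaetsu et al. (2026, Theorem 4.3): SSW is a distance on all probability measures on $S^{d-1}$ for every $d\ge3$. They also characterize the admissible slicing laws on the torus, but their theorem on the sphere is for the uniform law. None of these theorems says what a smaller family of circles can distinguish, and in particular none applies to the Monte-Carlo approximation.

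More is known for linear projections. A family of subspaces covering $\mathbb R^d$ determines every measure (Rényi, 1952), and covering also appears as Orlov's condition in tomography (Orlov, 1975). Finitely many directions were studied by Khalfin & Klebanov (1994) and Tanguy et al. (2023), and restricted slicing laws in arXiv:2612.32456. Sharp comparisons with the Wasserstein distance, using all directions, are given by Carlier et al. (2025) and Zighem (2026). We will see that the covering criterion does not carry over to geodesic projections. It can fail for singular measures on $S^2$, and for smooth densities in higher dimension.

**Contributions.** We compute the kernel of SSW on square integrable densities for every slicing law (Proposition 1), and characterize the laws which give a distance on $S^2$ (Theorem 1). We then find the exact resolution of $L$ circles, both for the best design (Theorem 2) and for random circles (Theorem 3). For arbitrary probability measures, we obtain a slightly slower rate, and recover the same rate after smoothing (Theorem 4).

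## 2 Background

Throughout, $d\ge3$ and $1\le p<\infty$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$. We denote by $u$ the uniform probability on $S^{d-1}$ and by $\|\cdot\|_q$ the norm of $L^q(u)$. A function $f$ is identified with the measure $fu$.

Let $\mathcal H_k$ be the space of spherical harmonics of degree $k$, and $\Pi_N=\bigoplus_{k\le N}\mathcal H_k$. The component in $\mathcal H_k$ of a finite signed measure $\lambda$ is $\lambda_k$. We set
$$\|\lambda\|_{(s)}^2=\sum_{k\ge1}k^{2s}\|\lambda_k\|_2^2,$$
and write $H^s$ for the corresponding Sobolev space.

### 2.1 Wasserstein distance

All Wasserstein distances use the geodesic distance, and $S^1$ has length $2\pi$. By duality, $W_1(\mu,\nu)$ is the supremum of $\int\varphi\,\mathrm d(\mu-\nu)$ over $1$-Lipschitz functions $\varphi$. On the circle, in terms of distribution functions (Rabin et al., 2011),
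$$W_1(\mu,\nu)=\int_0^{2\pi}|F_\mu-F_\nu-\alpha|,\qquad \alpha\text{ a median of }F_\mu-F_\nu. \tag{1}$$

### 2.2 Spherical Sliced-Wasserstein

Let $\mathbb V_{d,2}=\{U\in\mathbb R^{d\times2}:U^TU=I_2\}$, with uniform probability $\sigma$. A frame $U$ has a great circle $C_U=US^1$ and an axis $A_U=\{x\in S^{d-1}:U^Tx=0\}$. The geodesic projection is $P^U(x)=U^Tx/|U^Tx|$. On the axis we set $P^U(x)=(1,0)$, as in Kaetsu et al. (2026).

For a Borel probability $\tau$ on $\mathbb V_{d,2}$, called a *slicing law*, let
$$SSW_{p,\tau}^p(\mu,\nu)=\int W_p^p(P^U_\#\mu,P^U_\#\nu)\,\mathrm d\tau(U).$$
By Minkowski's inequality, this is a pseudo-distance on $\mathcal P(S^{d-1})$. The original SSW corresponds to $\tau=\sigma$. The *circles of $\tau$* are the $C_U$ with $U\in\operatorname{supp}\tau$.

Viewing $S^1$ inside $\mathbb C$, write $\hat\lambda_j(U)=\int P^U(x)^{-j}\,\mathrm d\lambda(x)$. The integrand in (1) is at most $1$. Hence, for $\lambda=\mu-\nu$, integration by parts and Parseval's identity give
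$$\sum_{j\ge1}j^{-2}|\hat\lambda_j(U)|^2\le\pi\,W_1(P^U_\#\mu,P^U_\#\nu). \tag{2}$$

## 3 Slicing laws which define a distance

We first describe the kernel of one projection, and then combine the circles. The proofs are in Appendix A, and the standard results they use are stated in Appendix B.

### 3.1 The kernel of a projection

For a signed measure $\lambda$ of total mass zero, define
$$T\lambda(\xi)=\int\kappa(\langle x,\xi\rangle)\,\mathrm d\lambda(x),\qquad \kappa(t)=\log\frac1{|t|}+\frac\pi2\operatorname{sgn}t.$$
By Fubini's theorem, $T\lambda\in L^1$. It is a real form of the symbol of the singular integral with angular part $\lambda$. Its action on harmonics is classical (Stein, 1970, §II.4.2 and §III.3.3): for $k\ge1$,
$$(T\lambda)_k=t_k\lambda_k,\qquad |t_k|=\frac{\Gamma(d/2)\,\Gamma(k/2)}{2\,\Gamma((k+d)/2)}\asymp k^{-d/2}. \tag{3}$$
In particular, $T$ is an isomorphism between the mean zero subspaces of $L^2$ and $H^{d/2}$.

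Let $V_U(m)$ be the variance of a function $m$ under the uniform law on $C_U$.

**Proposition 1.** *Let $\lambda\in L^2$ have mean zero. Then $T\lambda$ is continuous, $\|T\lambda\|_\infty\lesssim\|\lambda\|_2$, and for every $U$,*
$$V_U(T\lambda)=2\sum_{j\ge1}j^{-2}|\hat\lambda_j(U)|^2. \tag{4}$$
*Thus $P^U_\#\lambda=0$ if and only if $T\lambda$ is constant on $C_U$. Moreover, $SSW_{p,\tau}$ is a distance on square integrable densities if and only if every function of $H^{d/2}$ which is constant on each circle of $\tau$ is constant.*

In the Euclidean case, a projection vanishes when the Fourier transform is zero on a subspace. Here the transform need only be constant, and the constant may depend on the circle.

### 3.2 Distance property

We call a family of circles *linked* if any two of them are joined by a finite chain in the family whose consecutive members intersect. Every family is linked on $S^2$.

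**Theorem 1.** *Let $\tau$ be a slicing law.*

1. *If the circles of $\tau$ do not cover $S^{d-1}$, there is a smooth positive density $g\neq1$ with $g-1$ odd and $SSW_{p,\tau}(g,u)=0$. If they cover it, then $SSW_{p,\tau}(\mu,\nu)=0$ implies that $\mu-\nu$ is even.*
2. *Let $d=3$. Then $SSW_{p,\tau}$ is a distance on absolutely continuous measures if and only if the circles of $\tau$ cover $S^2$. It is a distance on $\mathcal P(S^2)$ if and only if they cover $S^2$ and have no common point.*
3. *Let $d\ge4$. There is a law whose circles cover the sphere and have no common point, but which does not separate smooth densities. However, if the circles of a dense subset of $\operatorname{supp}\tau$ are linked, then $SSW_{p,\tau}$ is a distance on square integrable densities if and only if the circles of $\tau$ cover the sphere.*
4. *If every great circle through one of the basis vectors $e_1,\dots,e_d$ is a circle of $\tau$, then $SSW_{p,\tau}$ is a distance on $\mathcal P(S^{d-1})$.*

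The last item contains the known case $\tau=\sigma$. It needs only a family of dimension $d-2$ within the $(2d-4)$-dimensional manifold of great circles. By the first item, no family of smaller Hausdorff dimension can work.

## 4 Finitely many projections

For $\mathcal U=(U_1,\dots,U_L)$, we define the *resolution*
$$\rho(\mathcal U)=\sup\big\{W_1(f,g):\ \|f\|_2,\|g\|_2\le2,\ \ P^{U_\ell}_\#f=P^{U_\ell}_\#g\text{ for all }\ell\big\},$$
where $f$ and $g$ are probability densities.

**Best designs.** We first allow the circles to be chosen freely.

**Theorem 2.** *For every $L\ge1$, we have $\inf_{\mathcal U}\rho(\mathcal U)\asymp L^{-1/(d-2)}$. More precisely:*

1. *For any $L$ circles, there is a polynomial density $\frac12\le g\le\frac32$ whose $L$ projections are uniform and which satisfies $W_1(g,u)\gtrsim L^{-1/(d-2)}$.*
2. *Suppose that the circles are linked and that every point is within distance $h$ of one of them. Then any square integrable densities with the same projections satisfy $W_1(f,g)\lesssim h\,\|f-g\|_2^{2/d}$.*

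**Monte-Carlo approximation.** Now draw $U_1,\dots,U_L$ independently from $\sigma$, and let $\widehat{SSW}_{p,L}$ be the discrepancy for the law $\frac1L\sum_\ell\delta_{U_\ell}$. We assume that $L$ exceeds a constant depending on $d$.

**Theorem 3.** *With probability at least $1-1/L$, all square integrable densities $f,g$ satisfy*
$$W_1(f,g)\lesssim\widehat{SSW}_{p,L}(f,g)^{1/d}+\|f-g\|_2^{2/d}\Big(\frac{\log L}{L}\Big)^{1/(d-2)}. \tag{5}$$
*The rate in $L$ is exact, including the logarithm: with probability tending to $1$ as $L\to\infty$,*
$$\rho(U_1,\dots,U_L)\asymp\Big(\frac{\log L}{L}\Big)^{1/(d-2)}.$$

The projection complexity bound of Bonet et al. (2023) concerns a pair of measures fixed before the circles are drawn. Inequality (5) holds for all pairs at once, so it also applies to a density fitted on those same circles.

**Arbitrary measures.** Let $K_M$ be the positive smoothing operator of degree $M$ described in Appendix B.

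**Theorem 4.** *With probability at least $1-2/L$, all $\mu,\nu\in\mathcal P(S^{d-1})$ satisfy*
$$W_1(\mu,\nu)\lesssim\widehat{SSW}_{p,L}(\mu,\nu)^{1/d}+\Big(\frac{\log^5L}{L}\Big)^{1/(d-1)} \tag{6}$$
*and, for a deterministic integer $M\asymp(L/\log L)^{1/(d-2)}$,*
$$W_1(\mu,\nu)\lesssim\widehat{SSW}_{p,L}(K_M\mu,K_M\nu)^{1/d}+\Big(\frac{\log L}{L}\Big)^{1/(d-2)}. \tag{7}$$

## 5 Conclusion and discussion

We have replaced the distance property of SSW by statements about the circles actually used, with an exact criterion on $S^2$ and exact rates in every dimension. Although the Monte-Carlo error for a fixed pair is $O(L^{-1/2})$, distinguishing all bounded densities at Wasserstein distance $\varepsilon$ requires of order $\varepsilon^{-(d-2)}$ circles.

Three points are left open. For arbitrary measures without smoothing, we only locate the exponent of the resolution between $1/(d-1)$ and $1/(d-2)$. We do not claim that the power $1/d$ of $\widehat{SSW}_{p,L}$ is optimal. Finally, for unlinked families with $d\ge4$, our criterion is analytic rather than geometric.

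## A Proofs

### A.1 Proof of Proposition 1

The map $\xi\mapsto\kappa(\langle\cdot,\xi\rangle)$ is continuous into $L^2$ and has constant norm. This gives the continuity of $T\lambda$ and the uniform bound.

For $z\in S^1$ and $x\notin A_U$, we have $\langle x,Uz\rangle=|U^Tx|\,\langle P^U(x),z\rangle$. Therefore
$$\kappa(\langle x,Uz\rangle)=\log\frac1{|U^Tx|}+\kappa(\langle P^U(x),z\rangle). \tag{8}$$
Up to an additive constant, $z\mapsto T\lambda(Uz)$ is thus the convolution of $P^U_\#\lambda$ with
$$\kappa(\cos\theta)=\log2+2\sum_{j\ge1}\frac{(-1)^{\lfloor j/2\rfloor}}{j}\cos j\theta.$$
Its Fourier coefficient of order $j\ge1$ is $\pm\hat\lambda_j(U)/j$. This proves (4) and the description of the kernel.

By continuity, $T\lambda$ is constant on $\tau$-almost every circle if and only if it is constant on every circle of $\tau$. Every nonzero mean zero $\lambda\in L^2$ is a multiple of the difference of two square integrable densities. The last assertion now follows from (3). ∎

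### A.2 Proof of Theorem 1

Let $\lambda=\mu-\nu$ satisfy $P^U_\#\lambda=0$ for $\tau$-almost every $U$. Such frames are dense in $\operatorname{supp}\tau$, and $U'\mapsto P^{U'}(x)$ is continuous at $U$ when $x\notin A_U$. Dominated convergence gives
$$P^U_\#\lambda=0\quad\text{for every }U\in\operatorname{supp}\tau\text{ with }|\lambda|(A_U)=0. \tag{9}$$
When the axis is null, this property does not depend on the frame chosen for $C_U$.

Call a point $\xi$ *regular* if $\log|\langle\cdot,\xi\rangle|$ is $|\lambda|$-integrable. Almost every point is regular. Call a circle $C_U$ of $\tau$ *regular* if $\log|U^T\cdot|$ is $|\lambda|$-integrable, and define its *constant*
$$c(U)=\int\log\frac1{|U^Tx|}\,\mathrm d\lambda(x).$$
A regular circle has a null axis. Since $|\langle x,\xi\rangle|\le|U^Tx|\le1$ for $\xi\in C_U$, every circle of $\tau$ through a regular point is regular. At such a point all terms of (8) are integrable, so (9) gives
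$$T\lambda(\xi)=c(U)\quad\text{for every regular }\xi\in C_U,\ U\in\operatorname{supp}\tau. \tag{10}$$

**Item 1.** If the circles cover, (10) gives $T\lambda(\xi)=T\lambda(-\xi)$ almost everywhere. By (3), $\lambda$ is even.

Otherwise, the complement of their union is open, symmetric and nonempty. Take a nonzero smooth odd function $m$ supported in it. Then $T^{-1}m$ is smooth and odd. By Proposition 1, $g=1+\varepsilon T^{-1}m$ has the required properties for small $\varepsilon>0$.

**Item 4.** We prove the following claim, which we also use for item 2:
$$\text{if all great circles through }e\text{ are circles of }\tau,\text{ then }\lambda\text{ is concentrated on }e^\perp. \tag{11}$$
By Fubini's theorem, the axis of $U=(e,\theta)$ is $|\lambda|$-null for almost every unit vector $\theta\in e^\perp$. For these $\theta$, (9) gives $P^U_\#\lambda=0$.

Restrict $\lambda$ to the open hemisphere $\{\pm\langle x,e\rangle>0\}$. Let $\lambda^\pm$ be its image under the bijection $x\mapsto x/\langle x,e\rangle-e$ onto $e^\perp$. Off the axis, both the sign of $\langle x,e\rangle$ and the ratio $\langle x,\theta\rangle/\langle x,e\rangle$ are functions of $P^U(x)$. Hence the marginal of $\lambda^\pm$ in the direction $\theta$ vanishes.

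The Fourier transform of $\lambda^\pm$ is then zero on a dense set, so $\lambda^\pm=0$. This proves (11). Item 4 follows because no unit vector is orthogonal to all the $e_i$.

**Item 2, absolutely continuous measures.** By item 1, we may assume that the circles cover $S^2$. Call $\xi$ *charged* if $|\lambda|(\xi^\perp)>0$.

We claim that two regular circles $C_U,C_{U'}$ through an uncharged point $\xi$ have the same constant. We use a truncation argument as in Simons (1977). Put
$$a(x)=\log\frac{|U^Tx|}{|\langle x,\xi\rangle|},\qquad a'(x)=\log\frac{|U'^Tx|}{|\langle x,\xi\rangle|}.$$
These functions are nonnegative and finite $|\lambda|$-almost everywhere. They are functions of $P^U(x)$ and $P^{U'}(x)$ respectively. By (9),
$$\int\big(\min(a,n)-\min(a',n)\big)\,\mathrm d\lambda=0\quad\text{for every }n.$$
The integrand is dominated by $|a-a'|$, which is integrable because both circles are regular. Letting $n\to\infty$ gives $c(U)=c(U')$.

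If $\lambda$ is absolutely continuous, no point is charged. Any two great circles of $S^2$ meet, so all constants agree. By (10) and (3), $\lambda=0$.

**Item 2, arbitrary measures.** Assume that the circles cover and that $\lambda\ne0$. We show that they have a common point.

A regular circle $C_U$ contains only countably many charged points. Indeed, its axis is null, and the sets $\xi^\perp\setminus A_U$ are disjoint for distinct antipodal pairs $\pm\xi\in C_U$.

Fix a regular circle $C$. Since $T\lambda$ is not almost everywhere constant, (10) shows that uncountably many regular circles have a constant different from that of $C$. Each of them meets $C$ at a charged point. Hence some point $e$ lies on uncountably many regular circles.

Suppose that a regular circle $C'$ avoids $e$. Distinct circles through $e$ meet $C'$ in disjoint pairs of points. So all but countably many regular circles through $e$ have the same constant as $C'$. As there are uncountably many of them, this constant does not depend on $C'$. All but countably many regular circles therefore share one constant, and (10) contradicts $\lambda\ne0$.

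Thus every regular circle contains $e$. The regular circles cover almost every point, and $\operatorname{supp}\tau$ is compact. It follows that every great circle through $e$ is a circle of $\tau$. By (11), $\lambda$ is concentrated on $e^\perp$.

If a circle of $\tau$ avoided $e$, its two axis points would lie at positive distance from $e^\perp$. It would then be regular, which is impossible. So $e$ is a common point.

Conversely, suppose that all circles of $\tau$ contain $e$. For $x\in e^\perp\setminus A_U$, the vector $U^Tx$ is orthogonal to the unit vector $U^Te$. Hence $P^U_\#(\delta_x+\delta_{-x})$ does not depend on $x$. Moreover, $\tau\{U:x\in A_U\}=0$ for all but countably many unit vectors $x\in e^\perp$. The corresponding measures $\frac12(\delta_x+\delta_{-x})$ are not separated.

**Item 3.** Write $\mathbb R^d=\mathbb R^2\oplus\mathbb R^{d-2}$. Consider the frames with columns $(av,bw)$ and $(av',bw')$, where $a^2+b^2=1$ and $(v,v')$, $(w,w')$ are orthonormal pairs. Let $\tau$ have this compact set as its support.

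Its circles cover the sphere, and those with $a=0$ are disjoint from those with $b=0$. The function $m(\xi)=\xi_1^2+\xi_2^2-2/d$ belongs to $\mathcal H_2$ and is constant on each circle. Since $Tm=t_2m$, Proposition 1 gives $SSW_{p,\tau}(1+m,u)=0$.

For the second statement, suppose that the circles of $\tau$ cover. A function which is constant on each circle takes a single value on the union of the linked subfamily. This union is dense, so a continuous such function is constant. We conclude by Proposition 1 and item 1. ∎

### A.3 Auxiliary lemmas

The first lemma collects standard smoothing inequalities.

**Lemma 1.** *Let $\lambda=\mu-\nu$ be a difference of probability measures. For every integer $N\ge1$,*
$$W_1(\mu,\nu)\lesssim\frac1N+\Big(\sum_{k=1}^Nk^{-2}\|\lambda_k\|_2^2\Big)^{1/2},\qquad\text{and}\qquad W_1(\mu,\nu)\lesssim\|\lambda\|_{(-d/2)}^{2/d}. \tag{12}$$
*If $\lambda$ is a nonzero smooth function, then*
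$$W_1(\mu,\nu)\gtrsim\|\lambda\|_1^2/\|\nabla\lambda\|_2. \tag{13}$$

*Proof.* If $\varphi$ is $1$-Lipschitz, then $\|\varphi-K_N\varphi\|_\infty\lesssim1/N$ and $\sum_kk^2\|\varphi_k\|_2^2\le1$. The Cauchy–Schwarz inequality applied to $\int K_N\varphi\,\mathrm d\lambda$ gives the first bound.

The last term of that bound is at most $N^{d/2-1}\|\lambda\|_{(-d/2)}$. If $0<\|\lambda\|_{(-d/2)}\le1$, the choice $N=\lceil\|\lambda\|_{(-d/2)}^{-2/d}\rceil$ gives the second bound. The other cases are trivial, since $W_1\le\pi$.

For (13), note that $\|\lambda-K_N\lambda\|_2\lesssim\|\nabla\lambda\|_2/N$ and $\|\nabla\lambda\|_2\ge\|\lambda\|_1$. So there is an integer $N\asymp\|\nabla\lambda\|_2/\|\lambda\|_1$ with $\|K_N\lambda\|_1\ge\frac12\|\lambda\|_1$. The polynomial $\varphi=K_N(\operatorname{sgn}K_N\lambda)$ is $N$-Lipschitz and satisfies $\int\varphi\,\mathrm d\lambda=\|K_N\lambda\|_1$. ∎

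**Lemma 2.** *Let $U\sim\sigma$. For every mean zero polynomial $m$,*
$$\frac{\|m\|_2^2}{d-1}\le\mathbb E\,V_U(m)\le\|m\|_2^2. \tag{14}$$
*For every signed measure $\lambda$ of mass zero and every $N\ge1$,*
$$\sum_{k=1}^Nk^{2-d}\|\lambda_k\|_2^2\lesssim\sum_{j=1}^N\mathbb E|\hat\lambda_j(U)|^2. \tag{15}$$

*Proof.* Let $D_U(m)$ be the mean over $C_U$ of the squared derivative of $m$ along $C_U$. For $m\in\mathcal H_k$, rotation invariance gives
$$\mathbb E\,D_U(m)=\frac{\|\nabla m\|_2^2}{d-1}\ge\frac{k^2\|m\|_2^2}{d-1}.$$
The restriction of $m$ to $C_U$ has degree at most $k$, so $V_U(m)\ge k^{-2}D_U(m)$. This proves the lower bound in (14) on each $\mathcal H_k$. It extends to all mean zero polynomials because the invariant form $\mathbb E\,V_U$ is diagonal by Schur's lemma. The upper bound holds because a variance is at most a second moment.

The map $\lambda\mapsto\hat\lambda_j\in L^2(\sigma)$ commutes with rotations. By Fubini's theorem it commutes with the isotypic projections, which are integrals of rotations against characters. Bessel's inequality then gives
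$$\mathbb E|\hat\lambda_j|^2\ge\sum_k\mathbb E\big|\widehat{(\lambda_k)}_j\big|^2.$$
For $k\le N$, the Fourier coefficients found in A.1 show that $2\sum_{j\le N}|\widehat{(\lambda_k)}_j(U)|^2=D_U(T\lambda_k)$. By (3), the expectation of this quantity is $\gtrsim k^{2-d}\|\lambda_k\|_2^2$. ∎

We will also use the following decomposition. Given $N\ge1$ and a mean zero $m\in H^{d/2}$, let $m^{(0)}$ be its part of degree at most $N$. For $i\ge1$, let $m^{(i)}$ be its part with degrees in $(2^{i-1}N,2^iN]$. Then
$$\|m^{(i)}\|_2\lesssim(2^iN)^{-d/2}\|m\|_{(d/2)}\qquad(i\ge1). \tag{16}$$
The series $\sum_im^{(i)}$ converges uniformly to $m$ by Proposition 1.

### A.4 Proof of Theorem 2

**Item 1.** We use a vertex argument familiar from the theory of widths (Pinkus, 1985). Let $E$ be the space of mean zero $\lambda\in\Pi_N$ whose $L$ projections vanish. By Proposition 1, each circle imposes at most $2N$ real linear conditions. Since $\dim\Pi_N\asymp N^{d-1}$, there is $N\asymp L^{1/(d-2)}$ for which
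$$\dim E\ge\dim\Pi_N-1-2NL\gtrsim N^{d-1}.$$

Let $X_N$ be the net of Appendix B. Bernstein's inequality and $c_0\le\frac12$ give $\|\lambda\|_\infty\le2\max_{X_N}|\lambda|$ on $\Pi_N$. So $\{\lambda\in E:|\lambda|\le1\text{ on }X_N\}$ is a compact polytope.

Let $\lambda$ be one of its vertices. Then $|\lambda|=1$ at no fewer than $\dim E$ points of $X_N$. By (20), $\|\lambda\|_2\gtrsim1$. Moreover, $\|\lambda\|_\infty\le2$ and $\lambda$ is $2N$-Lipschitz. The density $g=1+\lambda/4$ has uniform projections, and testing against $\lambda$ gives
$$W_1(g,u)\ge\frac{\|\lambda\|_2^2}{8N}\gtrsim L^{-1/(d-2)}.$$

**Item 2.** This is an inequality for functions with scattered zeros, in the spirit of Narcowich et al. (2005). Let $\lambda=f-g$ and $m=T\lambda$. If $h>c_0$, the claim follows directly from (12). Otherwise, let $N=\lfloor c_0/h\rfloor$.

Since the circles are linked, $m$ takes a single value $c$ on their union. For each $\xi\in X_N$, choose a point $y_\xi$ of this union in the cap $B_\xi$. A cap of radius at most $c_0/N$ contains $y_\xi$ for only $O(1)$ indices $\xi$. Apply the right inequality of (20) at degree $N$, then (21) at the degrees $2^iN$, and finally (16):
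$$\begin{aligned}\|m^{(0)}\|_2\le\|m^{(0)}-c\|_2&\lesssim N^{\frac{1-d}2}\sum_{i\ge1}\Big(\sum_\xi m^{(i)}(y_\xi)^2\Big)^{1/2}\\&\lesssim\sum_{i\ge1}2^{i(d-1)/2}\|m^{(i)}\|_2\lesssim N^{-d/2}\|m\|_{(d/2)}.\end{aligned}$$
The remainder $m-m^{(0)}$ obeys the same bound. By (3), $\|\lambda\|_{(-d/2)}\lesssim h^{d/2}\|\lambda\|_2$, and (12) proves the claim.

**The infimum.** Fix a point $e$. Choose at most $L$ points forming an $h$-net of the $(d-2)$-sphere $e^\perp\cap S^{d-1}$, with $h\lesssim L^{-1/(d-2)}$. The circles joining $e$ to these points satisfy the assumptions of item 2. Together with item 1, this gives the stated order. ∎

### A.5 Proof of Theorem 3

**Upper bound.** We apply matrix concentration in a regularized norm, as is done for point samples by Bach (2017) and Krieg & Ullrich (2021). Here each sample is a whole circle.

Let $N=\lfloor c(L/\log L)^{1/(d-2)}\rfloor$, with $c=c(d)>0$ to be chosen, and set
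$$\|m\|_*^2=\|m\|_2^2+N^{-d}\|m\|_{(d/2)}^2.$$
For $m\in\Pi_n$, the mean of $m^2$ over $C_U$ equals its mean over $2n+1$ equally spaced points. So (21) gives $\|m\|_{L^2(C_U)}^2\lesssim n^{d-2}\|m\|_2^2$. Applying this to the blocks $m^{(i)}$ and summing with (16), we get, for all mean zero $m\in H^{d/2}$,
$$V_U(m)\le R\,\|m\|_*^2,\qquad R\asymp N^{d-2}. \tag{17}$$

Fix $n\ge1$ and equip the mean zero part of $\Pi_n$ with $\|\cdot\|_*$. Let $Q_U$ be the positive operator representing $V_U$, and $Q=\mathbb E\,Q_U$. By (17), $\|Q_U\|\le R$. By (14), testing on $\mathcal H_1$ for the lower bound,
$$\frac1{2(d-1)}\le\|Q\|\le1,\qquad\operatorname{tr}Q\le\sum_{k\ge1}\frac{\dim\mathcal H_k}{1+(k/N)^d}\lesssim N^{d-1}\le L^2.$$

The matrices $Y_\ell=(Q-Q_{U_\ell})/L$ satisfy $\|Y_\ell\|\le R/L$ and $\sum_\ell\mathbb EY_\ell^2\preceq(R/L)Q$. Apply (22) with $t=\frac1{2(d-1)}$. The probability of failure is $\lesssim L^2e^{-c'L/R}$ for some $c'=c'(d)>0$. This is at most $1/L$ if $c$ is small enough.

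Outside this event, $\mathbb E\,V_U(m)\le\frac1L\sum_\ell V_{U_\ell}(m)+t\|m\|_*^2$. With (14), this becomes
$$\|m\|_2^2\le\frac{2(d-1)}L\sum_{\ell=1}^LV_{U_\ell}(m)+N^{-d}\|m\|_{(d/2)}^2. \tag{18}$$
The events on which (18) holds for all mean zero $m\in\Pi_n$ decrease with $n$. Their intersection therefore has probability at least $1-1/L$. On it, (18) extends to $H^{d/2}$ by density and (17).

Take $m=T(f-g)$. By (2), (3) and (4),
$$\|f-g\|_{(-d/2)}^2\lesssim\widehat{SSW}_{1,L}(f,g)+N^{-d}\|f-g\|_2^2.$$
Since $\widehat{SSW}_{1,L}\le\widehat{SSW}_{p,L}$, (12) gives (5), and hence the upper bound on $\rho$.

**Lower bound.** We superpose perturbations supported on thin slabs, one for each hole left by the circles. Slabs are also used in the Euclidean examples of Carlier et al. (2025) and Niles-Weed & Shkrob (2026). We need perturbations whose projections vanish exactly.

*Step 1: invisible slabs.* Fix a nonzero smooth even function $\chi$ supported in $[-1,1]$. Let $\chi^{(d-1)}$ be its derivative of order $d-1$, and set
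$$\psi_\xi(x)=\chi^{(d-1)}(\langle x,\xi\rangle/h).$$
For small $h$, we have $w:=\|\psi_\xi\|_2^2\asymp h$ and $h^2\|\nabla\psi_\xi\|_2^2\lesssim w$. We claim that
$$\operatorname{dist}(\xi,\operatorname{span}U)>h\quad\Longrightarrow\quad P^U_\#\psi_\xi=0. \tag{19}$$

Let $b(r)=\int\chi(t)\cos(rt)\,\mathrm dt$. Then $b(|y|)$ is a Schwartz function on $\mathbb R^d$. Its Fourier transform is supported in the unit ball, because that of $\cos(t|y|)$ is supported in the ball of radius $|t|$ (finite propagation speed for the wave equation).

Under the assumption of (19), the Fourier transform of $\Phi(y)=b(|y|)e^{i\langle y,\xi\rangle/h}$ thus vanishes on $\operatorname{span}U$. Hence the image of $\Phi\,\mathrm dy$ under $U^T$ is zero. In polar coordinates, this shows that $P^U_\#$ annihilates the function
$$x\mapsto\int_0^\infty b(r)e^{ir\langle x,\xi\rangle/h}r^{d-1}\,\mathrm dr.$$
By Fourier inversion, multiplying this function by $i^{d-1}/\pi$ and taking the real part gives $\psi_\xi$. This proves (19).

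*Step 2: the holes are spread out.* Choose $h$ so that $\alpha:=h^{d-2}=\frac{\log L}{4L}$, and let
$$G=\{\xi\in S^{d-1}:\operatorname{dist}(\xi,\operatorname{span}U_\ell)>h\text{ for all }\ell\}.$$
The squared distance from $\xi$ to a uniform plane has law $\mathrm{Beta}(\frac{d-2}2,1)$. So the plane passes within $h$ of $\xi$ with probability $\alpha$, and
$$q:=\mathbb P(\xi\in G)=(1-\alpha)^L\asymp L^{-1/4}.$$

Suppose that the angle between $\xi$ and $\xi'$ has sine $s\ge\sqrt h$. Let $\beta$ be the probability that a uniform plane passes within $h$ of both points. In that event, the unit vector $\eta=(\xi'-\langle\xi,\xi'\rangle\xi)/s$ is within $2\sqrt h$ of the plane.

To bound $\beta$, fix the plane and a unit normal $a$, and let $(\xi,\eta)$ be a uniform orthonormal pair. Given $\xi$ within $h$ of the plane, the projection of $a$ on $\xi^\perp$ has norm at least $\frac12$. So $|\langle\eta,a\rangle|\le2\sqrt h$ has conditional probability $O(\sqrt h)$. Thus $\beta\lesssim\alpha\sqrt h$, and
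$$\mathbb P(\xi,\xi'\in G)=(1-2\alpha+\beta)^L\le q^2\big(1+O(\sqrt h\log L)\big).$$

Now put
$$v(x)=\frac1{qw}\int_G\psi_\xi(x)^2\,\mathrm du(\xi),$$
so that $\mathbb E\,v(x)=1$. The probability measure $w^{-1}\psi_\xi(x)^2\,\mathrm du(\xi)$ has density $O(1/h)$ and lives on a slab of width $2h$ around $x^\perp$. It therefore gives mass $O(h^{(d-2)/2})$ to each cap of radius $2\sqrt h$. For the pairs with $s<\sqrt h$, we use the trivial bound $\mathbb P(\xi,\xi'\in G)\le q$. Uniformly in $x$,
$$\operatorname{Var}v(x)\lesssim\sqrt h\log L+\frac{\sqrt\alpha}{q}\longrightarrow0.$$
Hence $\|v-1\|_1<\frac12$ with probability tending to $1$. Fix circles for which this holds.

*Step 3: superposition.* By Riemann sums, there are finitely many $\xi_i\in G$ and $w_i>0$ such that $\tilde v=\sum_iw_i\psi_{\xi_i}^2$ satisfies $\|\tilde v-1\|_1\le\frac12$. Let
$$\lambda=\sum_i\gamma_i\sqrt{w_i}\,\psi_{\xi_i},$$
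with independent standard Gaussian variables $\gamma_i$. By (19), all $L$ projections of $\lambda$ vanish. In particular, $\lambda$ has mean zero. Since $|\sqrt{\tilde v}-1|\le|\tilde v-1|$,
$$\mathbb E\|\lambda\|_1=\sqrt{2/\pi}\int\sqrt{\tilde v}\,\mathrm du\ge\frac13,\qquad\mathbb E\big(\|\lambda\|_2^2+h^2\|\nabla\lambda\|_2^2\big)\lesssim\int\tilde v\,\mathrm du\le\frac32.$$
So some nonzero realization satisfies $\|\lambda\|_2+h\|\nabla\lambda\|_2\lesssim\|\lambda\|_1$. Rescale it so that $\|\lambda\|_2=1$, and let
$$f=1-\tfrac12\|\lambda\|_1+\max(\lambda,0),\qquad g=1-\tfrac12\|\lambda\|_1+\max(-\lambda,0).$$
These are probability densities with $L^2$ norm at most $2$ and with the same projections. By (13), $W_1(f,g)\gtrsim h$. ∎

### A.6 Proof of Theorem 4

**Inequality (7).** Take $M=\lfloor N/2\rfloor$, with $N$ as in A.5. For $m=T(K_M\mu-K_M\nu)\in\Pi_M$, the last term of (18) is at most $2^{-d}\|m\|_2^2$ and can be absorbed. As in A.5, we obtain
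$$W_1(K_M\mu,K_M\nu)\lesssim\widehat{SSW}_{1,L}(K_M\mu,K_M\nu)^{1/d}.$$
Since $K_M$ moves any probability measure by $O(1/M)$ in $W_1$, (7) holds with probability at least $1-1/L$.

**Inequality (6).** The argument parallels bounds on random sections of $\ell^1$ balls (Rudelson & Vershynin, 2008). Let $\mathcal F$ consist of the real and imaginary parts of the functions $U\mapsto\hat\lambda_j(U)$, where $1\le j\le L$ and $\lambda$ is a difference of probability measures.

We first bound its Rademacher complexity. Fix any $U_1,\dots,U_L$. Take $L^2$ equally spaced lines through the origin of $\mathbb R^2$, and their preimages under each $U_\ell^T$. These $L^3$ hyperplanes determine $O(L^{3d})$ sign patterns with entries in $\{-,0,+\}$. On the set of points with a given pattern, each $P^{U_\ell}(x)^{-j}$ varies by at most $\pi/L$.

The finite class bound for Rademacher averages now shows that the real and imaginary parts of the functions $U\mapsto P^U(x)^{-j}$ have complexity $O(\sqrt{\log L/L})$. Integrating in $x$ against $\lambda$ at most doubles it.

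By (23), with probability at least $1-1/L$, for all $\lambda=\mu-\nu$ and all $j\le L$,
$$\mathbb E|\hat\lambda_j(U)|^2\lesssim\frac1L\sum_\ell|\hat\lambda_j(U_\ell)|^2+\varepsilon,\qquad\varepsilon=\frac{\log^4L}L.$$
Let $\Delta=\widehat{SSW}_{1,L}(\mu,\nu)$. Combining this inequality with (15) and (2), we get for every $n\le L$
$$\sum_{k=1}^nk^{2-d}\|\lambda_k\|_2^2\lesssim n^2\Delta+n\varepsilon.$$
If $n\le L$ is a power of two, summing over dyadic blocks gives
$$\sum_{k=1}^nk^{-2}\|\lambda_k\|_2^2\lesssim n^{d-2}\Delta+n^{d-3}\varepsilon\log L.$$
By (12),
$$W_1(\mu,\nu)\lesssim\frac1n\big(1+n^d\Delta+n^{d-1}\varepsilon\log L\big)^{1/2}.$$
Take for $n$ the largest power of two not exceeding $\min\{\Delta^{-1/d},(\varepsilon\log L)^{-1/(d-1)}\}$. This minimum is at most $L$, and if it is less than $1$ then (6) is trivial. This proves (6). ∎

## B Background on the sphere and on concentration

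The facts in B.1–B.3 can be found in Dai & Xu (2013).

### B.1 Spherical polynomials

The spaces $\mathcal H_k$ are pairwise inequivalent irreducible representations of $SO(d)$. For $k\ge1$, we have $\dim\mathcal H_k\asymp k^{d-2}$, and $\|\nabla m\|_2^2=k(k+d-2)\|m\|_2^2$ on $\mathcal H_k$.

A polynomial $m\in\Pi_N$ restricts to a trigonometric polynomial of degree at most $N$ on each great circle. By Bernstein's inequality, it is $N\|m\|_\infty$-Lipschitz.

### B.2 Jackson kernels

Let $r=\lfloor N/d\rfloor+1$, and let $\theta$ denote the geodesic distance. The operator $K_N$ is the convolution with $(\sin(r\theta/2)/\sin(\theta/2))^{2d}$, normalized to have integral one. This kernel is a nonnegative polynomial of degree at most $N$, and the mean of $\theta$ under it is $O(1/N)$.

On $\mathcal H_k$, the operator acts by a scalar $a_k$, which is the mean under the kernel of the zonal harmonic normalized to equal $1$ at its pole. Hence $|a_k|\le1$ and, by Bernstein's inequality, $|1-a_k|\lesssim k/N$.

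### B.3 Marcinkiewicz–Zygmund inequalities

There is $c_0=c_0(d)\in(0,\frac12]$ with the following property (Dai & Xu, 2013, §5.3). Let $X_N$ be a maximal $c_0/N$-separated set, and let $B_\xi$ be the closed cap of radius $c_0/N$ centered at $\xi$. For all $m\in\Pi_N$,
$$N^{1-d}\sum_{\xi\in X_N}\max_{B_\xi}m^2\ \lesssim\ \|m\|_2^2\ \lesssim\ N^{1-d}\sum_{\xi\in X_N}\min_{B_\xi}m^2. \tag{20}$$
These caps cover the sphere. Therefore, if each contains $O(1)$ points of a family $(y_i)$, then
$$\sum_im(y_i)^2\lesssim N^{d-1}\|m\|_2^2. \tag{21}$$

### B.4 Concentration inequalities

**Matrix Bernstein inequality** (Tropp, 2015, Theorem 7.7.1). Let $Y_\ell$ be independent centered Hermitian matrices with $\|Y_\ell\|\le b$ and $\sum_\ell\mathbb EY_\ell^2\preceq\Sigma$. For $t\ge\|\Sigma\|^{1/2}+b/3$, the probability that $\sum_\ell Y_\ell$ has an eigenvalue at least $t$ is at most
$$4\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\exp\Big(\frac{-t^2/2}{\|\Sigma\|+bt/3}\Big). \tag{22}$$

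**Uniform bound for the square loss** (Srebro et al., 2010, Theorem 1). Let $\mathcal F$ be a class of functions with values in $[-2,2]$. With independent uniform signs $\epsilon_\ell$, define its Rademacher complexity
$$\mathcal R=\sup_{U_1,\dots,U_L}\mathbb E_\epsilon\sup_{F\in\mathcal F}\Big|\frac1L\sum_\ell\epsilon_\ell F(U_\ell)\Big|.$$
For an i.i.d. sample, with probability at least $1-1/L$, every $F\in\mathcal F$ satisfies
$$\mathbb EF(U)^2\lesssim\frac1L\sum_\ell F(U_\ell)^2+\mathcal R^2\log^3L+\frac{\log L}L. \tag{23}$$
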